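# Universality of blockmodel approximation without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine how many blocks a stochastic blockmodel needs in order to be statistically indistinguishable from a sparse exchangeable network. The network has $n$ nodes and average degree of order $d\ge1$. Its graphon is bounded away from zero and infinity, but is otherwise only measurable. Blockmodels have bounded heights, and error is measured by total variation between the laws of entire networks. Write $\log_{(r)}$ for the $r$-fold iterated logarithm. For each fixed $r\ge1$, we show that the worst-case number of blocks is $n^{1/r+o(1)}$ whenever $\log_{(r+1)}n\ll d\ll\log_{(r)}n$. It is $n^{o(1)}$ at bounded degree, and exceeds every power of $n$ when $d\gg\log n$. If the blocks must have equal probabilities, as in a network histogram, then the exponent $1/r$ becomes $\max(1/r,1/2)$, and the exponent at bounded degree becomes $1/2$.

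---

This article asks in what sense the stochastic blockmodel is a universal model for networks. Olhede and Wolfe [1] proposed that blocks be treated as histogram bins, which approximate a generating mechanism whether or not it has communities. Their theory assumes a Hölder continuous graphon, and they identify other regularity classes as a direction for research. A strong form of universality would need no regularity at all. It would also provide a blockmodel that reproduces every observable feature of the network, so that no test could tell the two apart.

Approximating the graphon as a function cannot deliver this. Measurable graphons admit no uniform rate of approximation by step functions in $L^2$. In the weaker cut metric, accuracy $\epsilon$ can require $2^{\Theta(\epsilon^{-2})}$ blocks [2, 3].

We show that sparse networks nevertheless have this strong form of universality. Information about a node reaches it through successive shells of neighbors, and each shell acts as a smoothing operator. The lower the degree, the more shells can be used before the accumulated information outweighs this smoothing. The number of blocks needed therefore passes through an infinite sequence of transitions, one at each iterated logarithm of $n$.

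Earlier theory mostly concerns estimation of the graphon or its edge probabilities. Rates under smoothness appear in [4, 5, 6], and consistency without smoothness in [7]. The closest tool for comparing laws is Janson's criterion for asymptotic equivalence [8]. When latent labels are coupled, it shows that $nd\|f-g\|_2^2\to0$ is sufficient, so that $k\gg\sqrt{nd}$ blocks suffice for a Lipschitz graphon. Contiguity results for particular blockmodels [9] show that hiding the labels can conceal much more. Our question is also a network analogue of the approximation of output statistics studied by Han and Verdú [10]. We know of no published polynomial bound on the number of blocks that is uniform over measurable graphons.

## 1 From exchangeable networks to blockmodels

### 1.1 A network model without smoothness

Fix $L>1$, and let $\mathcal F$ consist of all symmetric measurable functions $f:[0,1]^2\to[1/L,L]$. Let $1\le d=d_n\le n/(2L)$. Draw independent uniform labels $\xi_1,\dots,\xi_n$, and then independent edges
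$$A_{ij}\mid\xi\sim\operatorname{Bernoulli}\bigl(d\,f(\xi_i,\xi_j)/n\bigr),\qquad i<j.$$
We write $P_f$ for the law of $A$, and use the same notation for any graphon with values in $[0,2L]$. The labels are not observed. Throughout, $a_n\ll b_n$ means $a_n/b_n\to0$.

### 1.2 Blockmodels and histograms

Let $\mathcal B_k$ consist of the graphons with values in $[0,2L]$ that are step functions on a partition of $[0,1]$ into at most $k$ intervals. Let $\mathcal H_k\subset\mathcal B_k$ consist of those whose intervals have equal length. These are the generative counterparts of network histograms, with $n/k$ in the role of the bandwidth.

For either class, define the worst-case approximation error
$$\mathcal E(\mathcal C)=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal C}\ \operatorname{TV}(P_f,P_g).$$
The supremum is taken separately for each $n$. Let $k^*$ be the least $k$ with $\mathcal E(\mathcal B_k)\le1/2$, and let $k^*_=$ be the least $k$ with $\mathcal E(\mathcal H_k)\le1/2$.

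## 2 Universality below logarithmic degree

### 2.1 Revealing the candidate edges

In this section $d\ll\log n$. Put $\lambda=4Ld$ and $\gamma=1/(16L^2)$. A *finite model* $\mathsf M=(X,\mu,w)$ consists of a finite label set, a probability vector on it, and a symmetric function $w:X^2\to[0,1]$.

To sample from it, draw an Erdős–Rényi graph $\Gamma\sim G(n,\lambda/n)$ and independent labels with law $\mu$. Then retain each edge $ij$ of $\Gamma$ with probability $w(\xi_i,\xi_j)$. The result is the blockmodel with heights $4Lw$. Conditionally on $\Gamma$, labels interact only along its edges.

Let $\mathcal G$ be the event that all degrees in $\Gamma$ are at most $\log n$. Then $\mathbb P(\mathcal G^c)\le n(e\lambda/\log n)^{\log n}\to0$. Define
$$D(\mathsf M,\mathsf M')=\mathbb E\bigl[1_{\mathcal G}\operatorname{TV}\bigl(P_{\mathsf M}(\cdot\mid\Gamma),P_{\mathsf M'}(\cdot\mid\Gamma)\bigr)\bigr].$$
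This satisfies the triangle inequality, and $\operatorname{TV}(P_{\mathsf M},P_{\mathsf M'})\le D(\mathsf M,\mathsf M')+\mathbb P(\mathcal G^c)$.

### 2.2 A sufficient number of blocks

**Theorem 1 (Universal blockmodel approximation).** *Fix an integer $r\ge1$ and $\epsilon>0$, and assume $d\ll\log_{(r)}n$.*

*(a) If $k\ge n^{1/r+\epsilon}$, then $\mathcal E(\mathcal B_k)\to0$.*

*(b) If $k\ge n^{\max(1/r,1/2)+\epsilon}$, then $\mathcal E(\mathcal H_k)\to0$, and the approximating histogram can have exactly $k$ blocks.*

*In both cases its heights can be taken in $[1/(2L),2L]$.*

*Proof.* Average $f$ over an equal partition with more than $k$ parts, fine enough that the $L^1$ error is at most $n^{-3}$. This changes $P_f$ by at most $1/n$. It yields a finite model with $1/(4L^2)\le w\le1/4$, whose number of labels may be arbitrarily large.

We reduce this number using Proposition 1 of Appendix A, with a small fixed $\delta>0$. Given $N$ labels of total mass $\theta$, that proposition moves at least $N/8$ of their weights to prescribed values. It changes $w$ by at most $N^{-\delta/(3r)}$, and its cost in $D$ is at most
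$$n^{o(1)}\,\theta N^\delta\bigl(n^{1/2}N^{-r/2}+N^{-1/2}\bigr).\tag{1}$$

For (a), apply the proposition to all labels with $b_x=-\mu_x$, and delete those whose weight becomes zero. Repeat until at most $k$ labels remain. Each step multiplies $N$ by at most $7/8$, and so the costs sum to at most
$$n^{o(1)}k^\delta\bigl(n^{1/2}k^{-r/2}+k^{-1/2}\bigr).\tag{2}$$
This tends to zero if $\delta$ is small enough. The changes in $w$ sum to $o(1)$. Hence $1/(8L^2)\le w\le1/2$ throughout, which justifies each application and gives the stated range of heights.

For (b), we may assume $r\le2$. Initially all weights lie in $(0,1/k)$. Apply the proposition to the $N$ labels whose weights lie strictly inside this interval, taking $\mu_x+b_x$ to be the nearer endpoint. Delete labels of weight zero, and repeat while $N\ge k^{2\delta}$.

At each step there are at most $N+k\le N^{1/\delta}$ labels, and $\theta\le\min(1,N/k)$. Summing (1) separately over $N\ge k$ and $N<k$ again gives (2). The changes in $w$ again sum to $o(1)$.

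The remaining fractional weights sum to a multiple of $1/k$ that is at most $k^{2\delta-1}$. Round them to $0$ or $1/k$, preserving their sum. By Lemma 1 with $r=1$, this costs at most $n^{1/2+o(1)}k^{2\delta-1}\to0$. Exactly $k$ labels now remain, each of weight $1/k$. ∎

The theorem limits what goodness-of-fit testing can establish. At bounded degree, for any fixed $\epsilon>0$, a test of the hypothesis of at most $n^\epsilon$ blocks has asymptotic power no greater than its level, uniformly over $\mathcal F$. More generally, any probability statement about the observed network that holds uniformly for such blockmodels holds throughout $\mathcal F$, up to $o(1)$.

## 3 Determining the number of blocks

### 3.1 A necessary number of blocks

The neighborhood of a node is described by the usual branching process [11]. Its root has a uniform label, and the children of a node labeled $x$ form a Poisson process with intensity $d\,f(x,y)\,dy$. Let $\mathcal T_f$ be the resulting rooted tree with its labels erased.

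We use the Hellinger distance $H(p,q)^2=\sum(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, every statistic $Z$ satisfies
$$(\mathbb E_pZ-\mathbb E_qZ)^2\le2H(p,q)^2\,(\mathbb E_pZ^2+\mathbb E_qZ^2).\tag{3}$$

**Theorem 2 (Limits of blockmodel approximation).** *Fix an integer $r\ge1$ and $\epsilon>0$.*

*(a) If $d\gg\log_{(r+1)}n$ and $k\le n^{1/r-\epsilon}$, then $\mathcal E(\mathcal B_k)\to1$.*

*(b) If $k\le n^{1/2-\epsilon}$, then $\mathcal E(\mathcal H_k)\to1$.*

*(c) There is a constant $c=c(L)>0$ such that, if $d\to\infty$ and $k\le e^{cd}$, then $\mathcal E(\mathcal B_k)\to1$.*

*Proof.* Deleting edges independently lowers $d$, leaves the graphon unchanged, and cannot increase total variation. We may therefore lower $d$ when convenient. Put $\alpha=1-1/L$, so that $[1-\alpha,1+\alpha]\subset[1/L,L]$.

(a) We may assume $\epsilon<1/r$ and $d\le(\log_{(r+1)}n)^2$. Classify each child of the root by its descendant tree, cut at depth $r+3$. Let $O$ record the number of children of each type having at most $\sqrt{\log n}$ nodes. There are at most $4^{\sqrt{\log n}}=n^{o(1)}$ such types.

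For $g\in\mathcal B_k$, the law of $O$ under $\mathcal T_g$ is a mixture of at most $k$ products of Poisson laws, with all means at most $2Ld$. Rounding the weights and means to precision $n^{-5}$ covers these mixtures by $\exp(kn^{o(1)})$ Hellinger balls of radius $1/n$.

Proposition 2 of Appendix B provides $\exp(n^{1/r-\epsilon/2-o(1)})$ graphons in $\mathcal F$ whose laws of $O$ are pairwise separated by $H^2\ge n^{-1+\epsilon/3}$. These outnumber the balls. Consequently one of these laws is separated from every such mixture by $H^2\ge n^{-1+\epsilon/3}/9$. The same separation holds for the trees cut at depth $r+4$, and Lemma 5 gives the claim.

(b) Take $d=1$ and $\theta=1/(2k)$, and let
$$f(x,y)=1+\tfrac\alpha2\bigl(1\{x\le\theta\}+1\{y\le\theta\}\bigr).$$
For a graphon $g$ and a uniform label $\xi$, put $T=(2/\alpha)\{\int g(\xi,y)\,dy-1\}-\theta$. Under $f$, the variable $T$ is Bernoulli with mean $\theta$. Under $g\in\mathcal H_k$, the probability of $T>1/2$ is either zero or at least $2\theta$.

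For every real $T$,
$$\bigl|3T^2-2T^3-1\{T>1/2\}\bigr|\le8T^2(1-T)^2.$$
Hence one of $3T^2-2T^3$ and $T^2(1-T)^2$ has means under $f$ and $g$ that differ by at least $\theta/9$. By Lemma 4, each has an unbiased estimator based on the root degree, with bounded second moment. By (3), $H^2$ is at least a constant times $k^{-2}$, and Lemma 5 applies.

(c) Let $b=\lfloor\delta d\rfloor$ for a small constant $\delta$, and take $f(x,y)=1+\alpha(-1)^{x\cdot y}$ with uniform labels in $\mathbb F_2^b$. Consider only edges between two disjoint sets of $n'=\lfloor n/2\rfloor$ nodes. All inner products below are averages over entries.

There are at most $2^{bn}$ possible matrices $S=((-1)^{\xi_i\cdot\xi_j})$. For a given $g\in\mathcal B_k$, there are at most $k^n$ possible matrices $\Theta=(g(\xi_i,\xi_j)-1)$. Call $S$ *covered* if $\langle S,\Theta\rangle\ge\alpha/2$ for one of them.

Put $\eta=\alpha/(8L)$. If $\delta$ is small, Hoeffding's inequality shows that, with probability tending to one, the column labels make all inner products between the $2^b$ possible rows of $S$ at most $\eta^2/2$. Condition on such labels.

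Suppose that $J$ of these rows have inner product at least $\alpha/4$ with a given row of $\Theta$. Cauchy–Schwarz gives $J^2\eta^2\le J+J^2\eta^2/2$, so that $J\le2/\eta^2$. On the other hand, $\langle S,\Theta\rangle\ge\alpha/2$ requires such an inner product in at least $\eta n'$ rows. Thus the true $S$ is covered with conditional probability at most
$$k^n2^n\bigl(2\eta^{-2}2^{-b}\bigr)^{\eta n'},$$
which tends to zero if $c$ is small relative to $\delta$.

Consider the event that some uncovered $S$ satisfies $\langle S,nA/d-1\rangle\ge3\alpha/4$. Its probability under $P_f$ tends to one. Under $P_g$, Bernstein's inequality bounds its probability by $2^{bn}e^{-c_1nd}$, where $c_1=c_1(L)>0$. This tends to zero for small $\delta$. ∎

### 3.2 The resulting exponents

Theorems 1 and 2 combine as follows.

**Corollary 1 (Number of blocks needed for universality).** *For graphons in $\mathcal F$ and blockmodel heights in $[0,2L]$:*

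| Degree | $k^*$ (unrestricted sizes) | $k^*_=$ (equal sizes) |
|---|---|---|
| $d\gg\log n$ | exceeds every power of $n$ | exceeds every power of $n$ |
| $\log\log n\ll d\ll\log n$ | $n^{1+o(1)}$ | $n^{1+o(1)}$ |
| $\log_{(r+1)}n\ll d\ll\log_{(r)}n$, fixed $r\ge2$ | $n^{1/r+o(1)}$ | $n^{1/2+o(1)}$ |
| $d=O(1)$ | $n^{o(1)}$ | $n^{1/2+o(1)}$ |

*Moreover, $k^*=n^{o(1)}$ if and only if $d\ll\log_{(r)}n$ for every fixed $r$.*

For the necessity in the last statement, apply Theorem 2(a) along a subsequence.

## 4 Discussion

Below logarithmic degree, polynomially many blocks reproduce the law of every network generated from $\mathcal F$. Above it they do not. In particular, in the regime $d\gg\log^3n$ studied in [1], some restriction on the graphon is necessary for universality in this strong sense.

The results also quantify the cost of a single bandwidth. Equal blocks have the same exponent as unrestricted blocks for $r=1$ and $r=2$. For sparser networks they remain at $n^{1/2+o(1)}$, while unrestricted blocks continue to improve.

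Our theorems concern the existence of approximations, and do not provide an algorithm for fitting one to an observed network. The upper bound uses the positive lower bound on $f$, which leaves room to correct the block heights. The lower bound uses the upper bound on those heights. Removing these restrictions remains open, as does finding the exact exponent within the transitions $d\asymp\log_{(r)}n$.

## A Auxiliary results for Theorem 1

Here $C$ denotes a constant depending only on $r,\delta,L$. Write $t_0$ for such a constant, and put $t_{j+1}=\exp(\lambda t_j)$. As with $C$, we may increase $t_0$ from line to line, so that a bounded product of factors $t_j$ is again $t_j$. Since $t_r$ is at most the $r$-fold exponential of $C\lambda$,
$$d\ll\log_{(r)}n\quad\Longrightarrow\quad t_r=n^{o(1)}.$$

A *field* is a function $u$ from a finite set into a real Hilbert space with norm $|\cdot|$. Its Gram kernel is $G(u)(x,y)=\langle u(x),u(y)\rangle$. Linear operations on functions act on fields coordinatewise. For a signed measure $\tau$, write $\tau(u)=\sum_x\tau_xu(x)$ and $K[\tau]=\sum_{x,y}K(x,y)\tau_x\tau_y$.

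The symbol $\preceq$ denotes the positive semidefinite order. The product $K\circ K'$ and the exponential $\exp K$ are entrywise. By the Schur product theorem, both are monotone on positive semidefinite kernels. The field
$$\operatorname{Exp}u=\bigoplus_{q\ge0}u^{\otimes q}/\sqrt{q!}$$
has Gram kernel $\exp G(u)$. On the ball $|u|^2\le t$, with $t\ge1$, the first two derivatives of $\operatorname{Exp}$ have norm at most $e^{Ct}$.

Suppose that $(Y,\mu_0,F)$ and $(Y,\mu_1,F)$ are finite models. Put $\tau=\mu_1-\mu_0$, $\mu_s=\mu_0+s\tau$, $F_1=F$, $F_0=1-F$ and $\Lambda=\lambda/\gamma$. For $0<s<1$, define their *message fields* by
$$
\begin{aligned}
u_1(y)&=\sqrt\Lambda\,\bigl(F_a(y,\cdot)\bigr)_{a=0,1}\in L^2(\mu_s)^2,\\
\psi_j&=\operatorname{Exp}u_j,\\
u_{j+1}(y)&=\sqrt\Lambda\,\bigl(\mu_s(F_a(y,\cdot)\psi_j)\bigr)_{a=0,1}.
\end{aligned}\tag{4}
$$
By induction, $|u_j(y)|^2\le\lambda t_{j-1}$.

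**Proposition 1 (Moving the block weights).** *Fix $r\ge1$ and $0<\delta<1/4$, and assume $d\ll\log_{(r)}n$. Let $\mathsf M=(X,\mu,w)$ have positive weights and $2\gamma\le w\le1-2\gamma$. Let $S\subset X$ have $N$ elements and mass $\theta$, where $N\ge N_0(r,\delta,L)$ and $|X|\le N^{1/\delta}$. Let $|b_x|\le\mu_x$ for $x\in S$. Then there is a model $\mathsf M'=(X,\mu',w')$ such that:*

1. *$\mu'=\mu$ off $S$, $|\mu'_x-\mu_x|\le|b_x|$ on $S$, and $\mu'_x=\mu_x+b_x$ for at least $N/8$ labels in $S$;*
2. *$\|w'-w\|_\infty\le N^{-\delta/(3r)}$;*
3. *$D(\mathsf M,\mathsf M')$ is bounded by (1), uniformly in $\mathsf M$, $S$ and $b$.*

*Proof.* We choose new weights that integrate the leading components of the messages exactly, as in positively weighted kernel quadrature [12]. We also correct $w$, so that the remaining errors contribute only at second order.

*Step 1: Kernels that will dominate the messages.* Put
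$$m=\lfloor N^{1/2-\delta/(2r)}\rfloor,\qquad\beta_j=j-(j-1)\delta/r\quad(1\le j\le r).$$
Let $\bar\mu=\mu|_S/\theta$, and let $\pi$ be the average of $\mu$, $\bar\mu$ and the uniform law on $S$. Traces, eigenfunctions and decreasing eigenvalues $\kappa_i(K)$ refer to integral operators on $L^2(\pi)$.

Let $K^\perp$ be $K$ with its leading $m$ eigencomponents removed. If $G(v)\preceq BK$, projection onto the corresponding eigenfunctions splits $v=v^\parallel+v^\perp$, with $G(v^\parallel)\preceq BK$ and $G(v^\perp)\preceq BK^\perp$.

Regard $w_1=w$ and $w_0=1-w$ as operators on $L^2(\pi)$. Define
$$\Omega=w_0w_0+w_1w_1,\qquad\Omega_m=w_0\Pi w_0+w_1\Pi w_1,$$
where $\Pi$ projects onto the leading $m$ eigenfunctions of $\Omega$. Both kernels have diagonal at most one, and $\Omega_m$ has rank at most $2m$. Define also
$$\mathcal W(K)(x,x')=\sum_{a=0,1}\sum_{y,y'}w_a(x,y)\mu_yK(y,y')\mu_{y'}w_a(y',x'),$$
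and set
$$U_1=\Omega,\qquad K_j=\exp(2B_jU_j),\qquad U_{j+1}=\mathcal W(K_j)+m^{-\beta_j}\Omega_m.$$
The numbers $B_j=\lambda t_{j-1}$ are fixed successively in Step 4. They depend only on $\lambda,r,\delta,L$.

We apply Lemma 2 inductively, using its notion of order. The kernels $K_j$ and $K_j\circ K_j$ have order $\beta_j-1$ with constant $t_j$. It follows that $U_{j+1}$ has order $\beta_j>\beta_{j+1}-1$ with constant $t_j$, and the induction continues. Therefore
$$
\begin{gathered}
\operatorname{tr}U_j^\perp+\operatorname{tr}K_j^\perp\le t_jm^{1-\beta_j},\\
\kappa_{m+1}(K_j)\le t_jm^{-\beta_j},\qquad
\kappa_{m^2+1}(K_j\circ K_j)\le t_jm^{-2\beta_j}.
\end{gathered}\tag{5}
$$

Let $V$ be spanned by the constant function and the leading $m$ eigenfunctions of every $U_j$ and $K_j$, for $j\le r$. Apply Lemma 3 to $V|_S$ and $\bar\mu$. It gives $\omega\ge1$ with $\bar\mu(\omega)\le2$, such that the orthogonal projection onto $V/\omega$ in $L^2(\omega\bar\mu)$ has a kernel $\Phi$ with $\Phi(x,x)\le Cm$. Extend $\Phi$ by zero outside $S^2$.

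*Step 2: The new weights.* The set $S_0=\{x\in S:\omega_x\bar\mu_x\le4/N\}$ has at least $N/2$ elements. For $z\in[-1,1]^{S_0}$, define $\sigma_x=-b_xz_x$ on $S_0$ and $\sigma_x=0$ elsewhere. Put
$$\nu=\mu|_S-\sigma,\qquad Ru(x)=\theta^{-1}\sum_y\Phi(x,y)u(y)\omega_y\sigma_y.$$
Impose the following homogeneous linear constraints on $z$, for all $j\le r$:

- $\sigma$ annihilates $\phi\phi'$ and $\phi\phi'/\omega$ for all $\phi,\phi'\in V$;
- $\sigma$ annihilates the leading $m^2$ eigenfunctions of $K_j\circ K_j$ and of $K_j^\perp\circ\Omega$;
- $\omega\sigma$ annihilates those of $\Phi\circ\Omega$ and of $\Phi\circ U_j^\perp$.

These amount to at most $Cm^2\le N/64$ equations.

We use the partial coloring theorem of Lovett and Meka [13], with starting point zero and tolerance tending to zero. It states that, given vectors $a_i\in\mathbb R^M$ and numbers $c_i\ge0$ with $\sum_ie^{-c_i^2/16}\le M/16$, there is a $z\in[-1,1]^M$ with $|\langle z,a_i\rangle|\le c_i|a_i|$ for all $i$, and with at least $M/2$ coordinates equal to $\pm1$.

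Take $c_i=0$ for the equations above. Take $c_i=8\sqrt{\log|X|}$ for the at most $|X|^2$ linear forms $z\mapsto(Rw(\cdot,y))(x)$. Their coefficient vectors have squared norm at most $4\Phi(x,x)/N$. We obtain $z$ satisfying the equations and
$$\max_{x,y}|(Rw(\cdot,y))(x)|\le C\sqrt{m\log|X|/N}.\tag{6}$$
After replacing $z$ by $-z$ if necessary, at least $N/8$ coordinates equal one. Since $\sigma(1)=0$, the weights $\nu$ give assertion 1.

Both $|\sigma|$ and $|\omega\sigma|$ are at most $12\theta\pi$. Hence the relevant quadratic form of each kernel $Q$ listed above is at most $C\theta^2\kappa_{m^2+1}(Q)\le C\theta^2m^{-2}\operatorname{tr}Q$. By (5),$$
\begin{aligned}
(K_j\circ K_j)[\sigma]&\le\theta^2t_jm^{-2\beta_j},&
(K_j^\perp\circ\Omega)[\sigma]&\le t_jm^{-\beta_j-1},\\
(\Phi\circ\Omega)[\omega\sigma]&\le C\theta^2m^{-1},&
(\Phi\circ U_j^\perp)[\omega\sigma]&\le\theta^2t_jm^{-\beta_j}.
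\end{aligned}\tag{7}
$$

*Step 3: The new heights.* Let $S'$ be a disjoint copy of $S$, and put $Y=X\cup S'$. Let $\mu_0=\mu$ on $X$. Let $\mu_1$ equal $\mu$ on $X\setminus S$ and $\nu$ on $S'$.

We extend functions on $X$ to $Y$ by copying their values. The function $Ru$ is instead placed on $S'$ and set to zero on $X$. Define
$$Ju=u+Ru,\qquad F=(J\otimes J)w.$$
Cauchy–Schwarz gives $\|Ru\|_\infty\le C\sqrt m\|u\|_\infty$. Together with (6), this yields
$$\|F-w\|_\infty\le Cm\sqrt{\log|X|/N}\le N^{-\delta/(3r)}\le\gamma.$$
The model $(Y,\mu_0,F)$ is $\mathsf M$. We take $\mathsf M'=(Y,\mu_1,F)$, identifying $S'$ with $S$. This gives assertion 2.

For $\phi\in V$, the first set of constraints gives $R\phi=0$ and $\nu(\phi\,\Phi(\cdot,y))=\theta\phi(y)/\omega_y$. The latter implies $\nu(\phi Ru)=\sigma(\phi u)$. Thus, with $\tau=\mu_1-\mu_0$,
$$R\phi=0,\qquad\tau(\phi\,Ju)=0,\qquad\tau(u)=-\sigma(u)\tag{8}$$
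for all $\phi\in V$ and all $u$ on $X$. In particular $J1=1$, so that $F_a=(J\otimes J)w_a$ for both values of $a$.

Let $\|\cdot\|$ be the $L^2$ norm on $Y$ for the measure equal to $\pi$ on $X$ and $\bar\mu$ on $S'$. For copied functions it is equivalent to the $L^2(\pi)$ norm. Since $Ru$ is the orthogonal projection of $u\sigma/\mu$ in $L^2(\omega\bar\mu)$, every field $u$ on $X$ satisfies
$$\|Ru\|^2\le\theta^{-2}(\Phi\circ G(u))[\omega\sigma]\le12\,\pi(|u|^2).\tag{9}$$
Hence $J$ is bounded by a constant.

Also, $|\tau|\le2\theta\bar\mu$ on each of $S$ and $S'$, and $\tau=0$ elsewhere. So if $\chi$ is a field on $X$ with $G(\chi)\preceq K_j$, and $h$ is any field on $Y$, then (5) gives
$$|\tau(\chi^\perp\otimes h)|^2\le\theta^2t_jm^{-\beta_j}\|h\|^2.\tag{10}$$

*Step 4: Control of the messages.* Fix $s\in(0,1)$. The fields in (4) satisfy $u_j=J(u_j|_X)$. We claim that
$$u_j|_X=v_j+e_j,\qquad G(v_j)\preceq B_jU_j,\qquad\|e_j\|^2\le t_jm^{-\beta_j}.\tag{11}$$
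For $j=1$, boundedness of $J:L^2(\pi)\to L^2(\mu_s)$ gives $G(u_1|_X)\preceq C\lambda\Omega$. We may take $e_1=0$.

Assume (11) for $j$. Split $v_j$ using $U_j$. By (7)–(9), $\|Rv_j\|^2=\|Rv_j^\perp\|^2\le t_jm^{-\beta_j}$, and so
$$\|u_j-v_j\|^2=\|Rv_j+Je_j\|^2\le t_jm^{-\beta_j}.\tag{12}$$
Both $|u_j|^2$ and $|v_j|^2$ are pointwise at most $\lambda t_{j-1}$. Consequently
$$\psi_j=\chi+\rho,\qquad\chi=\operatorname{Exp}v_j,\qquad G(\chi)\preceq K_j,\qquad\|\rho\|^2\le t_jm^{-\beta_j}.$$
For $x\in X$, write $w_{a,x}=w_a(x,\cdot)$. Component $a$ of $u_{j+1}(x)/\sqrt\Lambda$ is
$$\mu(\chi w_{a,x})+s\,\tau(\chi Jw_{a,x})+\mu_s(\rho Jw_{a,x}).$$
We treat these three terms as fields in $x$, combining the two values of $a$.

The first has Gram kernel at most $\mathcal W(K_j)$.

For the second, split $\chi$ using $K_j$. By (8),
$$\tau(\chi Jw_{a,x})=-\sigma(\chi^\perp w_{a,x})+\tau(\chi^\perp Rw_{a,x}).$$
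By (7), (9) and (10), its squared $L^2(\pi)$ norm is at most
$$2(K_j^\perp\circ\Omega)[\sigma]+t_jm^{-\beta_j}(\Phi\circ\Omega)[\omega\sigma]\le t_jm^{-\beta_j-1}.$$

For the third, taking the adjoint of $J$ writes it as $(w_a\rho')(x)$, with $\|\rho'\|\le C\|\rho\|$. The part $(w_a\Pi\rho')_a$ has Gram kernel at most $\|\rho'\|^2\Omega_m\preceq t_jm^{-\beta_j}\Omega_m$. The remaining part has squared $L^2(\pi)$ norm at most
$$\kappa_{m+1}(\Omega)\|\rho'\|^2\le t_jm^{-\beta_j-1}.$$

Let $v_{j+1}$ be $\sqrt\Lambda$ times the sum of the first term and $(w_a\Pi\rho')_a$. Put everything else in $e_{j+1}$. This proves (11) for $j+1$, with $B_{j+1}=\lambda t_j$.

*Step 5: Doubling the accuracy.* Fix $j\le r$, and write $v=v_j$ and $h=u_j-v_j$. Expand $\tau(\operatorname{Exp}(v+h))$ to first order in $h$.

The constant term is $-\sigma(\operatorname{Exp}v)$. Since $G(\operatorname{Exp}v)\preceq K_j\circ K_j$, its norm is at most $\theta t_jm^{-\beta_j}$ by (7). The Taylor remainder has norm at most $\theta t_j\|h\|^2\le\theta t_jm^{-\beta_j}$ by (12).

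For the linear term, put $\chi=\operatorname{Exp}(\sqrt2v)$, so that $G(\chi)\preceq K_j$. Because $q\le2^{q-1}$ for $q\ge1$, the derivative of $\operatorname{Exp}$ at $v$ in direction $h$ is a fixed linear contraction applied to $\chi\otimes h$. Since $u_j$ lies in the range of $J$, (8) gives
$$\tau(\chi\otimes h)=\sigma(\chi^\parallel\otimes v)+\tau(\chi^\perp\otimes h).$$
Here $G(\chi^\parallel\otimes v)\preceq K_j\circ K_j$. Thus (7) bounds the norm of the first term by $\theta t_jm^{-\beta_j}$, while (10) and (12) give the same bound for the second.

We conclude that $|\tau(\psi_j)|\le\theta t_jm^{-\beta_j}$, uniformly in $s$. Finally, $m^{-\beta_r}\le CN^{\delta-r/2}$ and $m^{-1}\le CN^{\delta-1/2}$. Lemma 1 now gives assertion 3. ∎

**Lemma 1 (Interpolation between label distributions).** *Suppose $\gamma\le F\le1-\gamma$ and $\lambda\le\log n$. With the notation of (4),*
$$D\bigl((Y,\mu_0,F),(Y,\mu_1,F)\bigr)\le(\log n)^C\sup_{0<s<1}\bigl\{\sqrt n\,|\tau(\psi_r)|+|\tau(\psi_1)|\bigr\}.$$

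*Proof.* Work conditionally on $\Gamma\in\mathcal G$, with label distribution $\mu_s$. Put $h=\tau/\mu_s$ on its support. The derivative in $s$ of the log probability of $A$ is $\mathbb E[\sum_vh(\xi_v)\mid A,\Gamma]$.

For each node $v$, define a conditional expectation $Z_v$ of $h(\xi_v)$. If the induced ball of radius $r$ about $v$ is a tree, condition on $A$, $\Gamma$ and all labels at distance at least $r$. Otherwise condition on $A$, $\Gamma$ and all labels except $\xi_v$. By the tower property and Jensen's inequality,
$$D\le\frac12\int_0^1\Bigl\{\mathbb E_s\Bigl[1_{\mathcal G}\Bigl(\sum_vZ_v\Bigr)^2\Bigr]\Bigr\}^{1/2}ds.$$
Given $\Gamma$, the $Z_v$ are centered, and two of them are independent when their nodes are more than $2r$ apart. The expectation is therefore at most $(\log n)^C\sum_v\mathbb E_s[1_{\mathcal G}Z_v^2]$.

Suppose that the ball is a rooted tree $T$ with $e(T)$ edges. Let $\ell(x)$ be the probability of its pattern of retained edges, given the root label $x$ and the labels at depth $r$. Then $Z_v=\tau(\ell)/\mu_s(\ell)$ and $\mu_s(\ell)\ge\gamma^{e(T)}$. Hence
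$$\mathbb E_s[Z_v^2\mid\Gamma]\le\gamma^{-e(T)}\sum_{\text{patterns}}\int\tau(\ell)^2,$$
where the integral is over independent depth-$r$ labels with law $\mu_s$.

The probability that the ball is isomorphic to $T$ is at most $\lambda^{e(T)}/|\operatorname{Aut}T|$. Sum the last bound against these weights. At each level, summing over multisets of child subtrees produces an entrywise exponential, and so the total is exactly $G(\psi_r)[\tau]=|\tau(\psi_r)|^2$.

If the ball is not a tree and $v$ has degree $l$, the same calculation at depth one bounds the second moment by $\lambda^{-l}G(u_1)^{\circ l}[\tau]$. The degree equals $l$ with probability at most $\lambda^l/l!$. Expose a breadth-first spanning tree of the ball. On $\mathcal G$ it has at most $(\log n)^C$ nodes, and each unexposed pair is an edge with probability $\lambda/n$. These balls therefore contribute at most $(\log n)^Cn^{-1}|\tau(\psi_1)|^2$ per node. Summing over $v$ completes the proof. ∎

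For the next lemma, say that $K=G(u)$ has *order $\beta\ge0$ with constant $t$* if, for every $i\ge1$, some subspace of dimension less than $i$ lies within squared distance $ti^{-\beta}$ of every $u(x)$. Equivalently, $K$ is the sum of a positive semidefinite kernel of rank less than $i$ and one with diagonal at most $ti^{-\beta}$. Adding two kernels of order $\beta$ preserves the order, and adds the constants up to a factor $C$.

**Lemma 2 (Smoothing by successive shells).** *Let $K$ have order $\beta$ with constant $t\ge1$, and let $\pi$ and $\mathcal W$ be as in Step 1.*

*(a) We have $\sum_{l\ge i}\kappa_l(K)\le ti^{-\beta}$ and $\kappa_i(K)\le Cti^{-\beta-1}$. Moreover, $\mathcal W(K)$ has order $\beta+1$ with constant $Ct$.*

*(b) If $0<\beta'<\beta$, or if $\beta'=0$, then $\exp K$ has order $\beta'$ with constant $e^{Ct}$.*

*Here $C$ depends only on $\beta$ and $\beta'$.*

*Proof.* The tail sum of the eigenvalues is at most the trace of the remainder in the definition. Their monotonicity then gives the individual bound. Next split $K$ after its $i$th eigencomponent. The operator $\mathcal W$ maps the leading part to a kernel of rank at most $2i$. Since $\mu\le3\pi$, it maps the remainder to a kernel with diagonal at most $9\kappa_{i+1}(K)$. This proves (a).

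Part (b) is immediate for $\beta'=0$. Otherwise, take successive spans of the approximating subspaces for $i=2,4,8,\dots$, and project onto their orthogonal differences. This gives $K=\sum_{l\ge1}K^{(l)}$, where $K^{(l)}$ has rank at most $2^l$ and diagonal at most $t2^{-\beta(l-1)}$.

Expand $\exp K$, and group the products $K^{(l_1)}\circ\dots\circ K^{(l_q)}$ by their total index $\ell=\sum l_i$. Each has rank at most $2^\ell$. Since the product is commutative, the number of distinct products is at most the number of partitions of $\ell$, which is at most $e^{3\sqrt\ell}$.

Choose $\beta'<\beta''<\beta$. The groups of index at most $\ell$ have total rank at most $C2^{\ell\beta''/\beta'}$. The other groups have total diagonal at most
$$2^{-\beta''\ell}\exp\Bigl(t\sum_{l\ge1}2^{\beta''l-\beta(l-1)}\Bigr)\le2^{-\beta''\ell}e^{Ct}.$$
This proves (b). ∎

**Lemma 3 (Change of density).** *Let $\bar\mu$ be a positive probability vector on a finite set, and let $V$ be a space of functions on that set, of dimension $M\ge1$. There is an $\omega\ge1$ with $\bar\mu(\omega)\le2$ such that the projection kernel $\Phi$ of $V/\omega$ in $L^2(\omega\bar\mu)$ satisfies $\Phi(x,x)\le M$.*

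*Proof.* Let $\phi$ be a column of basis functions, and minimize
$$\log\det\bar\mu(\phi\phi^T/\omega)+M\bar\mu(\omega)$$
over $\omega\ge1$. The objective tends to infinity with $\max_x\omega_x$, so a minimum exists. Its derivative in $\omega_x$ is $\bar\mu_x\{M-\Phi(x,x)\}$. Thus $\Phi(x,x)\le M$, with equality where $\omega_x>1$. Since $\sum_x\bar\mu_x\omega_x\Phi(x,x)=M$, we obtain $\bar\mu(\omega1\{\omega>1\})\le1$. ∎

Lemma 3 is a variant of Lewis's change of density [14].

## B Auxiliary results for Theorem 2

**Proposition 2 (A separated family of graphons).** *Fix $r\ge1$ and $0<\epsilon<1/r$, and suppose $\log_{(r+1)}n\ll d\le(\log_{(r+1)}n)^2$. Let $O$ be the statistic in the proof of Theorem 2(a). For large $n$, there are $M=n^{1/r-\epsilon/2-o(1)}$ and at least $e^{M/8}$ graphons in $\mathcal F$ whose laws of $O$ are pairwise separated by $H^2\ge n^{-1+\epsilon/3}$.*

*Proof.* Put $\alpha=1-1/L$. Constants $C$ here depend on $r$ and $L$, but not on the small number $\delta>0$ chosen below.

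*The construction.* There are levels $j=-3,\dots,r$, each a finite set of mass $p=1/(r+4)$, initially with uniform weights. Level $j$ carries $m_j$ functions $\chi_{j,a}$ with values in $\{0,\pm1\}$. Their supports partition that level into sets of equal mass.

Level $-3$ consists of the integers $x\in\{\pm1,\dots,\pm2m_{-3}\}$. On it, set
$$\chi_{-3,a}(x)=1\{|x|=2a\}-1\{|x|=2a-1\},\qquad f(x,x')=1+\frac{\alpha(x+x')}{4m_{-3}}.$$

Given level $j$, choose an integer $q=q_j\ge2$ and a power of two $h=h_j$ with $qh\le m_j$. Let $H_1,\dots,H_h$ be the rows of a Hadamard matrix. A label of level $j+1$ is a vector $y=(y^1,\dots,y^q)$ with each $y^i\in\{\pm H_1,\dots,\pm H_h\}$, padded with zeros to length $m_j$. For $x$ in level $j$ and $b\in\{1,\dots,h\}^q$, define
$$f(x,y)=f(y,x)=1+\alpha\sum_ay_a\chi_{j,a}(x),\qquad\chi_{j+1,b}(y)=\prod_{i=1}^q\frac{H_{b_i}\cdot y^i}{h}.\tag{13}$$
Thus $m_{j+1}=h^q$. Set $f=1$ on all other pairs. Disjointness of the supports gives $|f-1|\le\alpha$.

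For $z\in\{\pm1\}^{m_r}$, multiply the weights on level $r$ by $1+\sum_bz_b\chi_{r,b}$. Call the resulting probability measure $\mu_z$. Representing labels by intervals of these lengths gives a graphon in $\mathcal F$.

Each function $\chi_{j+1,b}$ is odd in each of at least two vectors $y^i$, and so is orthogonal to affine functions of $y$. Likewise, $\chi_{-3,a}$ is orthogonal to affine functions of $x$. Consequently, for every $z$ and every $j<r$,
$$\int f(y,x)\chi_{j,a}(x)\,\mu_z(dx)=
\begin{cases}\alpha p\,y_a/m_j&\text{if $y$ is in level }j+1,\\0&\text{otherwise.}\end{cases}\tag{14}$$
Also, $\int f(x,y)\mu_z(dy)$ equals $1+\alpha px/(4m_{-3})$ on level $-3$, and equals one elsewhere.

*The parameters.* Take $m_{-3}=2\lceil\log_2\log_2d\rceil+2$, where $\log_2$ is the logarithm to base two. Take $h_{-3}=h_{-2}=h_{-1}=2$ and
$$q_{-3}=m_{-3}/2,\qquad q_{-2}=\lfloor\log_2(\delta d)\rfloor,\qquad q_{-1}=m_{-1}/2.$$
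Then $2\log_2d\le m_{-2}\le4\log_2d$, $\delta d/2\le m_{-1}\le\delta d$, and $\log m_0\asymp\delta d$.

For $j\ge0$, let $h_j$ be the largest power of two not exceeding $m_j^{1-\delta}$. For $0\le j\le r-2$, take $q_j=\lfloor m_j^\delta\rfloor$, so that $m_j^\delta\le\log m_{j+1}\le m_j$ for large $n$. Iterating these inequalities from the assumptions on $d$ gives
$$\log\log n\ll\log m_{r-1}=(\log n)^{o(1)}.\tag{15}$$
Finally, let $q_{r-1}$ be the largest integer with $h_{r-1}^{q_{r-1}}\le n^{1/r-\epsilon/2}$. By (15), $2\le q_{r-1}\le m_{r-1}^\delta$, and $M=m_r$ has the stated size.

*Estimating the lower levels.* For $j<r$, we construct a vector statistic $Y_j$ of the tree cut at depth $j+4$. It does not depend on $z$, and under every $\mu_z$ it satisfies
$$\mathbb E[Y_{j,a}\mid\text{root label }x]=\chi_{j,a}(x),\qquad\mathbb E\,Y_jY_j^T\preceq(v_j/m_j)I.\tag{16}$$

For $j=-3$, Lagrange interpolation expresses $\chi_{-3,a}(x)$ as a polynomial in $\int f(x,y)\mu_z(dy)$. Its degree is at most $4m_{-3}$, and all its derivatives on $[0,2]$ are at most $m_{-3}^{Cm_{-3}}=d^{o(1)}$ in absolute value. Give each child the mark $1/d$ and apply Lemma 4. The second moment matrix is at most $(p/m_{-3}+d^{-1+o(1)})I$, so we may take $v_{-3}=1$.

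Given $Y_j$, mark each child by $m_jY_j/(\alpha pd)$, evaluated on its descendant tree. By (14), the expected sum of the marks is $y$ when the root is a label $y$ of level $j+1$, and is zero otherwise. Since $f\le2$, the matrix $\Sigma$ in Lemma 4 is at most $s_jI$, where
$$s_j=Cm_jv_j/d.$$

Let $Y_{j+1,b}$ be the unbiased estimator of the polynomial $\chi_{j+1,b}$ in (13). The polynomial $\sum_bc_b\chi_{j+1,b}$ is multilinear in $y^1,\dots,y^q$, and its coefficient tensor $\mathbf p$ satisfies $|\mathbf p|^2=|c|^2/m_{j+1}$. Lemma 4 bounds the second moment of its estimator, at mean vector $y$, by
$$\mathbf p^T\Bigl\{\bigotimes_{i=1}^q\bigl(y^i(y^i)^T+s_jI\bigr)\Bigr\}\mathbf p.\tag{17}$$
On a uniformly weighted level, the $y^i$ are independent with second moment $I$. Thus (16) holds with $v_{j+1}=(1+s_j)^{q_j}$ whenever $j+1<r$.

Our parameter choices give $v_{-2},v_{-1}\le2$, and then $s_{-1}\le C\delta$ and $v_0\le m_0^{C\delta}$. Continuing inductively,
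$$v_j\le m_j^{j+C\delta}\quad(0\le j<r),\qquad s_{r-1}\le m_{r-1}^{r+C\delta}.\tag{18}$$

*Separation at the top level.* Write $m,h,q,s$ for the parameters with index $r-1$. Keep only the children counted by $O$. Since $d=(\log n)^{o(1)}$, Poisson tail bounds show that a subtree of depth $r+3$ has more than $\sqrt{\log n}$ nodes with probability at most $\exp\{-(\log n)^c\}$, for some $c>0$.

By Cauchy–Schwarz, (15) and (18), discarding these children changes the expected sum of marks by at most
$$\bigl(2ds\,e^{-(\log n)^c}\bigr)^{1/2}\le1/m$$
in Euclidean norm. It can only decrease $\Sigma$.

Let $Z_z$ be the estimator of $\sum_bz_b\chi_{r,b}$ computed from the remaining children. It is a function of $O$. Each vector $(H_b\cdot y^i/h)_{b\le h}$ has $\ell^1$ norm at most one, and the discarding changes it by at most $1/m$ in that norm. The conditional bias of $Z_z$ is therefore at most $(1+1/m)^q-1=o(1)$. Using (17) with $|\mathbf p|=1$, we obtain
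$$\mathbb E_{z'}Z_z=p\,\frac{z\cdot z'}M+o(1),\qquad\mathbb E_{z'}Z_z^2\le(4h+s)^q\le M^{r+C\delta},$$
uniformly in $z$ and $z'$.

The Gilbert–Varshamov bound provides $e^{M/8}$ sign vectors at pairwise Hamming distance at least $M/4$. For two of these, the means of $Z_z$ differ by at least $p/2-o(1)$. By (3), $H^2$ is at least a constant times $M^{-r-C\delta}$. This exceeds $n^{-1+\epsilon/3}$ when $\delta$ is small and $n$ is large. ∎

**Lemma 4 (Unbiased estimation of polynomials).** *Let $(Z_u)$ be a Poisson process on $\mathbb R^m$ with finite intensity $\eta$. Put $y=\int z\,d\eta$, and suppose $\Sigma=\int zz^Td\eta\preceq sI$. For a polynomial $P$, define $\widehat P$ by replacing each monomial $z_{a_1}\cdots z_{a_q}$ with the sum of $Z_{u_1,a_1}\cdots Z_{u_q,a_q}$ over distinct $u_1,\dots,u_q$. Then*
$$\mathbb E\widehat P=P(y),\qquad\mathbb E\widehat P^{\,2}\le\sum_{l\ge0}\frac{s^l}{l!}|\nabla^lP(y)|^2.$$

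*Proof.* The substitution maps the series $e^{a\cdot z}$ to $\prod_u(1+a\cdot Z_u)$. The Poisson generating functional gives
$$\mathbb E\prod_u(1+a\cdot Z_u)(1+b\cdot Z_u)=\exp\{a\cdot y+b\cdot y+a^T\Sigma b\}.$$
Comparing coefficients yields the mean, and shows that the second moment equals $\sum_l\langle\nabla^lP(y),\Sigma^{\otimes l}\nabla^lP(y)\rangle/l!$. ∎

Lemma 4 is a special case of the Poisson Fock space isometry; see [15].

**Lemma 5 (From trees to networks).** *Fix $R$ and $\epsilon>0$. Let $d\le\log n$, and let $f,g$ be graphons with values in $[0,2L]$. If the laws of $\mathcal T_f$ and $\mathcal T_g$, cut at depth $R$, satisfy $H^2\ge n^{-1+\epsilon}$, then $\operatorname{TV}(P_f,P_g)\ge1-o(1)$, uniformly in $f$ and $g$.*

*Proof.* Call the two tree laws $p$ and $q$. Put $\varphi=(p-q)/(p+q)$, with $0/0=0$, and $\Delta=\sum(p-q)^2/(p+q)\ge H^2$. Then $|\varphi|\le1$ and
$$\mathbb E_p\varphi-\mathbb E_q\varphi=\mathbb E_p\varphi^2+\mathbb E_q\varphi^2=\Delta.$$
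Let $\varphi_v$ be its value on the observed ball of radius $R$ about $v$, or zero if that ball is not a tree.

Generate either network from independent labels and independent uniform variables for the pairs. Let $\Gamma$ consist of the pairs whose uniform variable is at most $2Ld/n$. It contains the network, and its degrees are at most $\log^2n$ except with superpolynomially small probability.

Breadth-first exploration couples a ball of $\Gamma$ to a Poisson Galton–Watson tree with error $n^{-1+o(1)}$. Attaching labels and deleting edges gives the same error for the observed ball. Hence, for large $n$,
$$\mathbb E_f\varphi_v-\mathbb E_g\varphi_v\ge\Delta/2,\qquad\mathbb E_f\varphi_v^2,\ \mathbb E_g\varphi_v^2\le2\Delta.$$

We bound the variance of $\sum_v\varphi_v$ by the Efron–Stein inequality. Resampling one variable can affect $\varphi_v$ only in two cases. Either it is a label within $\Gamma$-distance $R$ of $v$, or it belongs to a pair with an endpoint there, and that pair lies in $\Gamma$ before or after resampling. This event is symmetric between the original and resampled configurations.

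On the degree event, each variable can affect $n^{o(1)}$ nodes. Also, given the original configuration, the expected number of variables that can affect a given node is $n^{o(1)}$. Cauchy–Schwarz and the symmetry therefore give
$$\operatorname{Var}\sum_v\varphi_v\le n^{o(1)}\sum_v\mathbb E\varphi_v^2+o(1)\le n^{1+o(1)}\Delta$$
under both laws. By Chebyshev's inequality, thresholding the sum midway between its two means has error probability at most $n^{o(1)}/(n\Delta)\to0$. ∎
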